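# Hardness of Well-Conditioned Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $e^{-V}/Z$ on $\mathbb R^d$ with $1$-Lipschitz score and Poincaré constant $\kappa$ can be sampled with $\mathrm{poly}(d,\kappa)$ queries to $V$. For log-concave densities, annealing converts such samplers into efficient estimators of $Z$. We show that no conversion exists in general, even for targets that are almost perfectly conditioned. At $\kappa=O(\log d)$, estimating $Z$ within a factor $\exp(cd/\log d)$ requires $\exp(cd/\log d)$ queries, even when exact samples are supplied. This matches naive importance sampling up to logarithmic factors in the exponent. For each large constant $\kappa$, we prove a lower bound of $d^{c\kappa/\log\kappa}$, so the complexity is superpolynomial whenever $\kappa\to\infty$. Both results rest on a construction that turns an embedded manifold into a globally well-conditioned potential whose normalizing constant records the manifold's volume. As consequences, we obtain exponential lower bounds for correcting mode weights, fitting models with tractable likelihoods, and computing diffusion scores.

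## 1 Introduction

**Table 1: Query complexity at constant accuracy.** Here $\kappa$ is the product of the smoothness and Poincaré constants. The last three bounds also hold when exact samples are available.

| Task | Targets | Queries | Source |
|---|---|---|---|
| Sampling | Poincaré | $\mathrm{poly}(d,\kappa)$ | Chen et al. (2022) |
| Normalization | strongly log-concave, constant condition number | polynomial, $\ge d^{1-o(1)}$ | Ge et al. (2020) |
| Normalization | Poincaré | $\le(C\kappa)^{d/2}$ | Sec. 2.1 |
| Normalization | Poincaré, $\kappa=C\log d$ | $\ge\exp(cd/\log d)$ | **Thm. 1** |
| Normalization | Poincaré, $C\le\kappa\le\log d$ | $\ge\exp(\exp(c\kappa))$ | **Cor. 1** |
| Normalization | Poincaré, constant $\kappa\ge C$ | $\ge d^{c\kappa/\log\kappa}$ | **Thm. 2** |

Normalization is the task of estimating $Z=\int e^{-V}$ from evaluations of a potential $V$. It supplies marginal likelihoods in Bayesian model selection, likelihoods of energy-based models, and free energies in physics.

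The standard approach reduces normalization to sampling from a sequence of intermediate distributions (Jerrum et al., 1986; Dyer et al., 1991). This gives polynomial-time algorithms for log-concave targets (Lovász and Vempala, 2006; Ge et al., 2020). Sampling theory has since moved beyond log-concavity: smoothness and a Poincaré inequality suffice (Chewi et al., 2022; Chen et al., 2022). However, the intermediate distributions need not inherit that inequality. Guarantees for normalization therefore depend on further quantities, such as the action of an annealing path (Guo et al., 2025).

To our knowledge, it has remained open whether some other algorithm can normalize every well-conditioned target efficiently. The lower bound of Ge et al. (2020) is $d^{1-o(1)}$ at constant accuracy. The exponential bounds of Holzmüller and Bach (2023) and He and Zhang (2025) concern classes in which sampling is itself hard. The volume lower bound of Eldan (2011) allows samples but no evaluations.

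We answer the question negatively, with three contributions. First, we prove a nearly optimal exponential lower bound at condition number $O(\log d)$ (Thm. 1). The complexity thus grows doubly exponentially in $\kappa$, while that of sampling is polynomial. Second, we show that at constant condition number the exponent of $d$ must grow almost linearly in $\kappa$ (Thm. 2). Finally, we derive exponential lower bounds for three related inference tasks (Sec. 5).

The principle that an algorithm confined to local exploration cannot tell a space from its cover is familiar from graph lower bounds (Goldreich and Ron, 2002; Childs et al., 2003). The difficulty here is conditioning. Hiding the vertices of a graph in $\mathbb R^d$ calls for long edges, and diffusion along a long edge is slow. We instead hide manifolds of dimension close to $d$, on which diffusion moves in many directions at once.

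**Notation.** We write $c,C$ for positive universal constants, $|\cdot|$ for Hilbert norms, and $\|\cdot\|$ for operator norms. We set $Z_V=\int e^{-V}$ and $\pi_V=e^{-V}/Z_V$. The Poincaré constant $C_P(\mu)$ is the least constant with $\operatorname{Var}_\mu h\le C_P(\mu)\,\mathbb E_\mu|\nabla h|^2$ for all bounded smooth $h$. For a compact manifold $T$, $C_P(T)$ refers to normalized volume. The *$k$-jet* of a map at a point consists of its derivatives of orders $0,\dots,k$ there.

## 2 Well-Conditioned Normalization

**Definition 1 (Well-conditioned potentials).** For $\kappa\ge1$, the class $\mathcal V(d,\kappa)$ consists of all $V\in C^2(\mathbb R^d)$ with $Z_V<\infty$ and
$$\|\nabla^2V\|\le1,\qquad C_P(\pi_V)\le\kappa,\qquad V(0)-\inf V\le\kappa d,\qquad \mathbb E_{\pi_V}|X|^2\le\kappa d .$$

The last two conditions exclude hardness caused by a poor starting point.

**Definition 2 (Oracle calls).** A *call* returns either the exact $2$-jet of $V$ at a chosen point or a fresh exact sample from $\pi_V$. Algorithms may be randomized, adaptive, and computationally unbounded.

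### 2.1 Two benchmarks

Sampling is easy on $\mathcal V(d,\kappa)$. Smoothness gives $V(x)\le\inf V+2\kappa d+|x|^2$, and half the mass lies within radius $\sqrt{2\kappa d}$. Hence the density of $N(0,I/2)$ is at most $e^{C\kappa d}\pi_V$. Each iteration of the proximal sampler with step size $1/(2d)$ divides the $\chi^2$-divergence by at least $(1+1/(2\kappa d))^2$ (Chen et al., 2022). Thus $O(\kappa^2d^2)$ iterations suffice, each a well-conditioned log-concave subproblem.

Normalization is possible at exponential cost. Smoothness at a minimizer gives $\pi_V\le(2\pi)^{-d/2}$. Averaging $e^{-V}$ over $(C\kappa)^{d/2}$ uniform points in the ball of radius $10\sqrt{\kappa d}$ therefore estimates $Z_V$ within $5\%$ with probability $0.9$.

### 2.2 Encoding volume in a potential

Throughout, $T$ is either a flat torus or the quotient of a product of unit spheres by a finite group of isometries acting freely. Its dimension is $m<d$. We write $\partial_u^jF(\theta)$ for the $j$-th derivative of $F$ along the geodesic leaving $\theta$ with unit velocity $u$.

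**Definition 3 (Regular embedding).** A $C^5$ map $F:T\to\mathbb R^d$ is *$B$-regular* if
$$|\partial_u^jF|\le B\quad(0\le j\le5),\qquad |F(\theta)-F(\theta')|\ge\min\{\operatorname{dist}(\theta,\theta'),1\}/B .$$

The following construction, proved in App. A, underlies both lower bounds.

**Proposition 1 (Manifold potentials).** Fix $B\ge1$ and $0<\delta\le1/(100B^5)$, and let constants depend on $(B,\delta)$. Suppose $F$ is $B$-regular, $\operatorname{vol}(T)\ge d^{-m/2}$, and $o\in F(T)$. Put $r(y)=\operatorname{dist}(y,F(T))$. There is a potential $U\in C^3(\mathbb R^d)$ with these properties.

(a) *Conditioning.* We have $\|\nabla^2U\|,\|\nabla^3U\|\le Cd$ and $C_P(\pi_U)\le C(C_P(T)+1/d)$. The rescaled potential $V(x)=U(o+x/\sqrt{2Cd})$ lies in $\mathcal V(d,\kappa)$ with $\kappa=O(1+d\,C_P(T))$.

(b) *Mass.* We have $1\le Z_U/(\zeta\operatorname{vol}(T))\le1+e^{-d}$, where $\zeta$ depends only on $(d,m,B,\delta)$.

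(c) *Samples.* The measure $\pi_U$ is within total variation $e^{-d}$ of the law of $F(\theta)+z$. Here $\theta$ is uniform on $T$, and $z$ has a fixed rotation-invariant law on the normal space at $F(\theta)$.

(d) *Locality.* If $r(y)\le7\delta$, then $y$ has a unique nearest point $F(\theta(y))$. The $2$-jet of $U$ at $y$ is then determined by $y$, $o$, and the $4$-jet of $F$ at $\theta(y)$, through a formula shared by locally isometric manifolds. On $\{r\ge6\delta\}$, $U$ is a fixed quadratic function of $y-o$.

It remains to find locally isometric manifolds that have different volumes, mix quickly, and cannot be told apart.

## 3 Hardness at Logarithmic Condition Number

A random flat torus of dimension $m$ can have injectivity radius of order $\sqrt m$ and Poincaré constant of order $1/m$. Khot and Naor (2006) exploited this tension to show that such tori embed poorly in Hilbert space. We need an embedding that preserves distances only up to unit scale. A Gaussian field provides one in dimension $d=O(m\log m)$, and Prop. 1 then gives $\kappa=O(d/m)=O(\log d)$. If the field has finite dependence range, its local law carries no information about the torus. App. C turns this outline into a proof.

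**Theorem 1 (Exponential lower bound).** For every large $d$, there are an integer $m\ge cd/\log d$, a number $Z_0>0$, and distributions $\mathcal D_0,\mathcal D_1$ on $\mathcal V(d,C\log d)$ such that:

(a) if $V\sim\mathcal D_\sigma$, then $1\le Z_V/(2^{\sigma m}Z_0)\le1+e^{-d}$;

(b) the output laws of any algorithm making at most $2^{m/4}$ calls under $\mathcal D_0$ and $\mathcal D_1$ are within total variation $2^{-m/4}$.

Consequently, for any estimator $\widehat Z$ making that many calls, some $V\in\mathcal V(d,C\log d)$ has
$$\Pr\big(|\log\widehat Z-\log Z_V|\le m/4\big)\le\tfrac12+2^{-m/4}.$$

By Sec. 2.1, the exponent is optimal up to a factor $O(\log d\,\log\log d)$.

**Corollary 1 (Doubly exponential dependence on $\kappa$).** For $C\le\kappa\le\log d$, estimating $\log Z_V$ within $1$ with probability $2/3$ on $\mathcal V(d,\kappa)$ requires $\exp(\exp(c\kappa))$ calls.

## 4 Hardness at Constant Condition Number

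The bound in Cor. 1 does not grow with $d$. To obtain one that does, we hide a two-fold symmetry of a product of $p$ spheres, in the spirit of Simon's problem (D. Simon, 1997). The embedding is a random tensor of order $p$, and detecting the symmetry takes $d^{\Omega(p)}$ linear measurements of that tensor. The proof is in App. D.

**Theorem 2 (Unbounded polynomial degree).** For every $\kappa\ge C$ and $d\ge d_0(\kappa)$, estimating $\log Z_V$ within $1/4$ with probability $2/3$ on $\mathcal V(d,\kappa)$ requires $d^{c\kappa/\log\kappa}$ calls.

**Remark 1.** No algorithm has complexity $f(\kappa)\,d^{O(1)}$, whatever the function $f$. Since the classes $\mathcal V(d,\kappa)$ increase with $\kappa$, the complexity is superpolynomial along every sequence $\kappa(d)\to\infty$.

## 5 Consequences for Inference

In this section, $\kappa=C\log d$ and $m$ are as in Thm. 1. All corollaries are proved in App. E.

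**Correcting mode weights.** Koehler et al. (2025) show that mixtures of smooth Poincaré components can be sampled given a few samples with the correct proportions. Lee and Santana-Gijzen (2025) need only a warm start for each component, but assume Poincaré inequalities for tilted components as well. Some additional assumption is necessary.

**Corollary 2 (Mode weights).** Let $|a|=10\sqrt{\kappa d}$. Given $2^{m/4}$ calls to separate oracles for $V_1,V_2\in\mathcal V(d,\kappa)$, no algorithm can always sample within total variation $0.4$ of the density proportional to $e^{-V_1(x-a)}+e^{-V_2(x+a)}$.

**Fitting tractable likelihoods.** The next bound covers normalizing flows and autoregressive models, including models that evaluate $\nabla V$ inside their layers.

**Corollary 3 (Tractable densities).** Suppose a randomized procedure produces a probability density $\nu$ for each $V\in\mathcal V(d,\kappa)$. Suppose also that training $\nu$ and evaluating it at any one point take at most $2^{m/4}-1$ calls in total. Then $\mathbb E\,\mathrm{TV}(\nu,\pi_V)\ge1-2^{1-m/4}$ for some $V$ in the class.

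**Computing diffusion scores.** Reverse diffusion samplers (Huang et al., 2024) estimate the scores of $\pi_t=\pi_V*N(0,tI)$. This can be exponentially harder than sampling.

**Corollary 4 (Diffusion scores).** Suppose an algorithm uses $q$ calls to compute $s_t(x)$ on input $(t,x)$. If
$$\mathbb E_{X\sim\pi_t}|s_t(X)-\nabla\log\pi_t(X)|^2\le d^{-4}$$
for all $t\in[1/d,\kappa d]$ and all $V\in\mathcal V(d,\kappa)$, then $q\ge\exp(cd/\log d)$.

## 6 Conclusions and Future Work

Smoothness and a Poincaré inequality make sampling efficient, but normalization can remain almost as costly as brute force at logarithmic condition number. Two questions are left open. We do not know whether some fixed $\kappa$ already forces superpolynomial complexity. We also do not know whether the exponent $d/\log d$ in Thm. 1 can be raised to $d$.

## References

Bakry, Barthe, Cattiaux, and Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

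Baraniuk and Wakin. Random projections of smooth manifolds. *Found. Comput. Math.*, 2009.

Chen, Chewi, Salim, and Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

Chewi, Erdogdu, Li, Shen, and Zhang. Analysis of Langevin Monte Carlo from Poincaré to log-Sobolev. *COLT*, 2022.

Childs, Cleve, Deotto, Farhi, Gutmann, and Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

Dyer, Frieze, and Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

Eldan. A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.*, 2011.

Ge, Lee, and Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *STOC*, 2020.

Goldreich and Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.

Guo, Tao, and Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575, 2025.

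He and Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.

Holzmüller and Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237, 2023.

Huang, Dong, Hao, Ma, and Zhang. Reverse diffusion Monte Carlo. *ICLR*, 2024.

Jerrum, Valiant, and Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

Khot and Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

Koehler, Lee, and Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.

Lee and Santana-Gijzen. Sampling from multimodal distributions with warm starts: non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977, 2025.

Liaw, Mehrabian, Plan, and Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

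Lovász and Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.*, 1945.

B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A*, 1983.

D. Simon. On the power of quantum computation. *SIAM J. Comput.*, 1997.

## A Proof of Prop. 1: Manifold potentials

We will choose a small constant $\varepsilon$, then a large constant $A$, and put $N=Ad$. Within this proof, constants $C$ do not depend on $A$.

**Step 1. Control the nearest-point map**

Let $\delta_0=1/(6B^5)>7\delta$ and $\varphi_y=\frac12|y-F|^2$. Regularity implies $|\partial_uF|\ge1/B$. Wherever $|y-F|\le3B^2\delta_0$,
$$\frac1{2B^2}\le\partial_u^2\varphi_y=|\partial_uF|^2-\langle y-F,\partial_u^2F\rangle\le C.\tag{1}$$
Two points with $|y-F|<\delta_0$ are within distance $2B\delta_0$ of each other, so (1) holds on a minimizing geodesic between them. Hence at most one such point is critical for $\varphi_y$. The nearest-point map $\theta(y)$ is therefore well defined on $\{r<\delta_0\}$, and its fibers are the normal balls of radius $\delta_0$.

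In normal coordinates, differentiating $DF^\top(y-F)=0$ gives
$$D\theta=\big(DF^\top DF-\langle y-F,D^2F\rangle\big)^{-1}DF^\top.$$
Center the coordinates at the point under consideration. By polarization, $\|D^jF\|\le C$ there for $j\le5$. Together with (1), this shows that $\theta$ has derivatives of orders $1$ to $4$ bounded by $C$, and that $cI\preceq D\theta D\theta^\top\preceq CI$.

Let $\lambda(y)$ be the logarithm of the coarea Jacobian of $\theta$. It equals $\frac12\log\det(D\theta D\theta^\top)$ plus the log volume density of the coordinates. The latter is $0$ for a torus. For a product of spheres $S^{n-1}$, it is $(n-2)\sum_i\log(\sin|u_i|/|u_i|)$. Each derivative of a log determinant is a sum of traces of $m\times m$ matrices, so
$$\|\nabla^j\lambda\|\le Cm\qquad(0\le j\le3).$$
Finally, $\nabla(r^2/2)=y-F(\theta(y))$. Thus $r^2/2$ has bounded derivatives through order $3$ on $\{r<\delta_0\}$, and so does $r$ on $\{\delta/2\le r<\delta_0\}$.

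**Step 2. Define the potential**

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\delta]$ and to $1$ on $[2\delta,\infty)$. Let $g$ be smooth with $g(0)=0$ and
$$g'(r)=\min\{r,(6\delta-r)_+\}$$
outside the intervals $(2.5\delta,3.5\delta)$ and $((6-\varepsilon)\delta,6\delta)$. We require $g'\ge2\delta$ on the first interval and $0\le g'\le\varepsilon\delta$ on the second. Define
$$U(y)=Ng(r)+\chi(r)\frac{\varepsilon N}2|y-o|^2-(1-\chi(r))\lambda(y).$$
Step 1 gives (d) and $\|\nabla^2U\|,\|\nabla^3U\|\le CN$.

**Step 3. Compute the mass**

On the core $\Omega_0=\{r<\delta\}$, we have $e^{-U}=e^{-Nr^2/2}e^\lambda$. By the coarea formula,
$$\int_{\Omega_0}e^{-U}=\zeta\operatorname{vol}(T),\qquad\zeta=\int_{z\in\mathbb R^{d-m},\,|z|<\delta}e^{-N|z|^2/2}\,dz.$$
Moreover, $\pi_U(\cdot\mid\Omega_0)$ is the law of $F(\theta)+z$, with $\theta$ uniform and $z\sim N(0,I/N)$ on the normal space conditioned on $|z|<\delta$.

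For large $A$, the core has mass at least $\frac12(Ad)^{-d/2}$. The shell $\{\delta\le r\le2\delta\}$ lies in a ball of constant radius, and $U\ge N\delta^2/2-Cm$ there. Beyond the shell, $U\ge N\delta^2/2+\varepsilon N|y-o|^2/2$. Hence
$$\int_{\Omega_0^c}e^{-U}\le e^{-N\delta^2/2}(C/d)^{d/2}.$$
The ratio of outer mass to core mass is at most $2(CAe^{-A\delta^2})^{d/2}\le e^{-d}$ for large $A$. This proves (b) and (c).

**Step 4. Prove a Poincaré inequality on the core**

In this step, expectations are under the core law. Given $\theta$, the vector $z$ is $N$-strongly log-concave, so
$$\operatorname{Var}(h\mid\theta)\le N^{-1}\,\mathbb E[|\nabla h|^2\mid\theta].$$
Along a unit-speed geodesic $\theta_t$, let $P_t$ be the projection onto the normal space. Regularity gives $\|P_t'\|\le C$. The solution of $O_t'=(P_t'P_t-P_tP_t')O_t$ with $O_0=I$ is orthogonal and satisfies $O_tP_0=P_tO_t$.

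By rotation invariance, $\bar h(\theta)=\mathbb E[h\mid\theta]$ obeys $\bar h(\theta_t)=\mathbb E\,h(F(\theta_t)+O_tz)$, with $z$ drawn at $\theta_0$. Differentiating gives $|\nabla\bar h|^2\le C\,\mathbb E[|\nabla h|^2\mid\theta]$. The law of total variance now yields
$$\operatorname{Var}h\le\big(N^{-1}+C\,C_P(T)\big)\,\mathbb E|\nabla h|^2.\tag{2}$$

**Step 5. Exclude traps outside the core**

We use a form of the Lyapunov argument of Bakry et al. (2008). Let $h$ be compactly supported in an open set on which $b$ is a $C^1$ vector field. Expanding $\int|\nabla h-hb|^2d\pi_U\ge0$ and integrating by parts gives
$$\int|\nabla h|^2d\pi_U\ge\int h^2W_b\,d\pi_U,\qquad W_b=\langle b,\nabla U\rangle-\operatorname{div}b-|b|^2.\tag{3}$$
We find a field with $W_b\ge N/4$ on each of three regions. Write $e=\nabla r$.

*The inner wall $\Omega_1=\{\delta/2<r<4\delta\}$.* Here $g'\ge\delta/2$, $\chi'\ge0$, and $|y-o|\le2B+1$. With $\varepsilon=\delta/(8(2B+1))$ and $A$ large,
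$$\langle e,\nabla U\rangle\ge N\delta/2-\varepsilon N(2B+1)-Cm\ge N\delta/4.$$
Taking $b=\nabla U/2$ gives, for large $A$,
$$W_b=\tfrac14|\nabla U|^2-\tfrac12\Delta U\ge cN^2-CNd\ge N/4.$$

*The ridge $\Omega_2=\{3.5\delta<r<(6-\varepsilon)\delta\}$.* The gradient may vanish here, so we use concavity along normal rays. Put $w=\langle e,\nabla U\rangle-\Delta r$ and $b=we/2$. Then $W_b=w^2/4-\partial_ew/2$. Differentiating $|\nabla r|^2=1$ gives $(\nabla^2r)e=0$ and $\partial_e\Delta r=-\|\nabla^2r\|_{\rm HS}^2$. Since $g''=-1$ and $\chi=1$,
$$\partial_ew=-(1-\varepsilon)N+\|\nabla^2r\|_{\rm HS}^2\le-(1-\varepsilon)N+Cd\le-N/2.$$
Thus $W_b\ge N/4$.

*The exterior $\Omega_3=\{r>(6-2\varepsilon)\delta\}$.* Here $0\le g'\le2\varepsilon\delta$ and $|y-o|\ge r\ge5\delta$. Hence $|\nabla U|\ge3\varepsilon\delta N$, and $b=\nabla U/2$ works as on $\Omega_1$.

**Step 6. Combine the regions**

Choose smooth functions $\eta_0,\dots,\eta_3$ of $r$, supported in $\Omega_0,\dots,\Omega_3$, with $\sum\eta_i^2=1$ and $\sum|\nabla\eta_i|^2\le C$. The IMS localization identity (B. Simon, 1983) reads
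$$\sum_i|\nabla(\eta_ih)|^2=|\nabla h|^2+h^2\sum_i|\nabla\eta_i|^2.$$
Let $h$ be bounded and smooth with mean zero on the core. Apply (2) to $h$, and apply (3) to $\eta_ih$ for $i\ge1$, using a cutoff at infinity. With all integrals against $\pi_U$,
$$\int h^2\le\big(N^{-1}+C\,C_P(T)\big)\int|\nabla h|^2+\frac4N\Big(\int|\nabla h|^2+C\int h^2\Big).$$
For large $A$ the last term can be absorbed on the left, which proves the Poincaré bound.

Finally, $U(o)-\inf U\le Cm$. The total variance of $\pi_U$ is at most $d\,C_P(\pi_U)$, and more than half of its mass lies within $2B+1$ of $o$. Chebyshev's inequality gives $\mathbb E|Y-o|^2\le C(1+d\,C_P(\pi_U))$. Rescaling completes (a). ∎

## B Random Regular Embeddings

Call a map $\Phi$ from $T$ to a Hilbert space *admissible with parameter $D\ge2$* if, for universal constants $c_0,C_0$:

1. $|\Phi|=1$, $|\partial_u\Phi|\ge1/2$, and $|\partial_u^j\Phi|\le C_0$ for $j\le5$;
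2. $|\Phi(\theta)-\Phi(\theta')|\ge c_0\min\{\operatorname{dist}(\theta,\theta'),1\}$;
3. for $j\le5$ and $0<t\le1$, the set $\{\partial_u^j\Phi(\theta)\}_{\theta,u}$ has a $t$-net of size at most $(D/t)^{3m}$.

Let $\Gamma$ consist of $d$ independent isonormal Gaussian processes divided by $\sqrt d$. In finite dimension, this is a matrix with independent $N(0,1/d)$ entries. In both applications, $F=\Gamma\Phi$ has a $C^5$ version. The next lemma is a higher-order variant of the random projection theorem of Baraniuk and Wakin (2009).

**Lemma B.1 (Random embedding).** There is a universal $B$ with the following property. For each small constant $\eta>0$, if $\Phi$ is admissible and $d\ge C\eta^{-2}m\log D$, then with probability at least $1-2e^{-c\eta^2d}$ the map $F=\Gamma\Phi$ is $B$-regular and
$$|\langle F(\theta),F(\theta')\rangle-\langle\Phi(\theta),\Phi(\theta')\rangle|\le3\eta\quad\text{for all }\theta,\theta'.\tag{4}$$

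*Proof.* For a bounded set $K$ of Gaussian width $w(K)$ and any $t\ge1$, the deviation inequality of Liaw et al. (2017) states that
$$\sup_{v\in K}\big||\Gamma v|-|v|\big|\le Cd^{-1/2}\Big(w(K)+t\sup_{v\in K}|v|\Big)$$
with probability at least $1-2e^{-t^2}$. It extends from finite sets to our setting by continuity.

Let $K$ contain all $\partial_u^j\Phi(\theta)$ with $j\le5$ and all $\Phi(\theta)\pm\Phi(\theta')$. Dudley's entropy bound gives $w(K)\le C\sqrt{m\log D}$. With $t=c\eta\sqrt d$, all these norms are preserved within $\eta$. This gives the derivative bounds, and polarization gives (4).

Since $|\partial_uF|\ge1/4$, Taylor's theorem gives $|F(\theta)-F(\theta')|\ge\operatorname{dist}(\theta,\theta')/8$ up to distance $t_0=1/(4C_0+4)$. At larger distances, the difference is at least $c_0t_0-\eta\ge c_0t_0/2$. ∎

From now on, $B$ is this constant, and $\delta,\eta$ are universal constants small enough for App. D. In the simulations below, ties are broken by a fixed measurable rule, and an undefined formula returns a fixed default.

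## C Proof of Thm. 1: Exponential lower bound

Let $m=\lfloor cd/\log d\rfloor$ with $c$ small. Put $R=\sqrt m$ and $q=\lfloor2^{m/4}\rfloor$. For $\sigma\in\{0,1\}$, set $\ell=2^\sigma\cdot20R$.

**Step 1. Draw a random torus**

Let $\Lambda\subset\mathbb R^m$ be a Haar-random lattice of covolume $\omega_m\ell^m$, where $\omega_m\le(2\pi e/m)^{m/2}$ is the volume of the unit ball. Put $T=\mathbb R^m/\Lambda$, and note that $\operatorname{vol}(T)\ge1$.

Siegel's theorem (1945) states that the expected number of nonzero lattice points in a Borel set equals its volume divided by the covolume. The dual lattice $\Lambda^*$ is also Haar-random, with reciprocal covolume. Therefore, except with probability $5^{-m}+2^{-m}$,
$$\min_{v\in\Lambda\setminus0}|v|>4R,\qquad\min_{v\in\Lambda^*\setminus0}|v|\ge\frac m{4\pi e\ell}.\tag{5}$$
The Laplace eigenvalues of $T$ are $4\pi^2|v|^2$ for $v\in\Lambda^*$. Thus (5) implies $C_P(T)\le C/m$. By volume comparison, it also implies that $T$ has a $t$-net of size at most $(2\ell/t)^m$ for $t\le1$.

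**Step 2. Embed it with a finite-range field**

Let $\beta(\theta)=(1-|\theta|^2/m)_+$, let $\psi$ be the positive multiple of $\beta^m$ with $\|\psi\|_{L^2}=1$, and let $k=\psi*\psi$. The function $k$ vanishes beyond radius $2R$. It is radial and log-concave, hence radially nonincreasing.

Let $F$ have $d$ independent centered Gaussian coordinates with covariance $d^{-1}\sum_{v\in\Lambda}k(\theta-\theta'+v)$. Since $k\in C^{2m-2}$, this field has a $C^5$ version. Under (5), it has the law of $\Gamma\Phi$ with $\Phi(\theta)=\psi(\cdot-\theta)\in L^2(T)$.

We check admissibility. The derivative $\partial_1^j\psi$ is a combination, with bounded coefficients, of terms $\theta_1^a\beta^{-b}\psi$ with $a,b\le j$. Under the density $\psi^2$, the variable $\beta$ has law $\mathrm{Beta}(2m+1,m/2)$, whose negative moments of fixed order are bounded. Also $\mathbb E[\theta_1^{2a}\mid\beta]\le(2a-1)!!$. Hence $\|\partial_1^j\psi\|_{L^2}\le C$ for $j\le6$, while
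$$\|\partial_1\psi\|_{L^2}^2\ge4\,\mathbb E\theta_1^2=\frac{4m}{5m+2}\ge\frac14.$$
This proves condition 1. Condition 2 follows from Taylor's theorem at small distances and from monotonicity of $k$ at larger ones. The maps $(\theta,u)\mapsto\partial_u^j\Phi(\theta)$ are $C$-Lipschitz, so condition 3 holds with $D=Cm$.

Let $\mathcal G$ be the event that (5) holds and $F$ is $B$-regular. By Lem. B.1, $\Pr(\mathcal G^c)=O(2^{-m})$. Apply Prop. 1 with $o=F(0)$, and let $\mathcal D_\sigma$ be the law of the rescaled potential given $\mathcal G$. Then $\kappa=O(d/m)=O(\log d)$. The two torus volumes differ by the factor $2^m$, which proves (a).

**Step 3. Show that queries do not find remote parts of the torus**

We express queries in the coordinates of $U$. We also replace exact samples by the samples $F(\theta)+z$ of Prop. 1(c), at a total variation cost of $qe^{-d}$.

An evaluation at $y$ is a *hit* if $r(y)\le6\delta$. The *footprints* of a run are the point $0$, the base points of its samples, and the points $\theta(y)$ of its hits. A hit is *remote* if $\theta(y)$ is farther than $3R$ from every earlier footprint. We claim that
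$$\Pr(\mathcal G\text{ holds and some hit is remote})\le qe^{-d}.\tag{6}$$

Fix $\Lambda$ satisfying (5), and fix a $(\delta/B)$-net of $T$ of size at most $(2\ell B/\delta)^m\le e^d$. For a net point $\theta_0$, let
$$K=\{\theta:\operatorname{dist}(\theta,\theta_0)\ge2R+1\}.$$
Consider an auxiliary run with the same coins and sample randomness. It answers an evaluation by minimizing $|y-F|$ over $K$ only. It uses the local formula of Prop. 1(d) if the minimum is at most $6\delta$, and the outer quadratic otherwise. It halts if $0$ or a sample's base point lies outside $K$.

This run is defined whether or not $\mathcal G$ holds. It depends on $F$ only at distances greater than $2R$ from $\theta_0$, so it is independent of $F(\theta_0)\sim N(0,I/d)$. Bounding the Gaussian density by its maximum, each of its queries $y$ satisfies
$$\Pr(|y-F(\theta_0)|\le7\delta)\le(7\sqrt e\,\delta)^d\le e^{-2d}.$$

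Now suppose that $\mathcal G$ holds and the actual run makes a remote hit at $y$. Let $\theta_0$ be the net point nearest to $\theta(y)$. Then $|y-F(\theta_0)|\le7\delta$, and every earlier footprint lies in $K$. The actual and auxiliary runs thus receive identical answers before this query, so the auxiliary run also queries $y$. A union bound over net points and query times proves (6).

**Step 4. Reduce to local observations of the field**

Let $a_0=0$, and let $a_1,\dots,a_q$ be independent and uniform on $T$. *Opening the window* $(i,u)$, with $u\in\mathbb Z^m$, reveals the function
$$v\mapsto F(a_i+u+v),\qquad|v|\le4R.$$
We simulate the algorithm using windows alone.

The simulator stores each footprint as a pair $(i,t)$ representing $a_i+t$. It opens the window $(i,u)$ with $u$ nearest to $t$. Since $|u-t|\le R/2$, this window covers the ball of radius $3.5R$ around the footprint.

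For the $i$-th sample, the simulator uses the base point $a_i$. For an evaluation, it minimizes $|y-F|$ over the open windows. If the minimum is at most $6\delta$, it applies the local formula and records the minimizer as a footprint. Otherwise it applies the outer quadratic.

The simulator opens at most $q+1$ windows and uses neither $\Lambda$ nor $\sigma$. On $\mathcal G$, it reproduces the run exactly unless a remote hit occurs.

**Step 5. Show that the windows do not reveal the torus**

Define an ideal experiment in which window $(i,u)$ reveals $F^{(i)}(u+\cdot)$. Here the $F^{(i)}$ are independent fields on $\mathbb R^m$, each with $d$ independent coordinates of covariance $k/d$. This experiment does not depend on $\sigma$.

Given $(\Lambda,a)$, a sequence of windows $(i_s,u_s)$ *collides* if, for some $s,s'$, one of the following holds:

- $i_s\ne i_{s'}$, and $a_{i_s}+u_s$ is within distance $10R$ of $a_{i_{s'}}+u_{s'}$ in $T$;
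- $i_s=i_{s'}$, and $u_s-u_{s'}$ is within distance $10R$ of $\Lambda\setminus\{0\}$.

For a fixed sequence, each pair collides with probability at most $(10R/\ell)^m\le2^{-m}$. This follows from uniformity of $a_{i_s}-a_{i_{s'}}$ in the first case and from Siegel's theorem in the second.

Fix $(\Lambda,a)$ and the simulator's coins. For a sequence without collisions, the window contents have the same covariance in both experiments, and hence the same law. The event that the simulator opens exactly this sequence and returns an output in a given set depends only on those contents.

Summing over the countably many collision-free sequences, the two output laws differ by at most the ideal probability of a collision. The ideal sequence is independent of $(\Lambda,a)$, so this probability averages to at most $(q+1)^22^{-m}$.

Altogether, the output law under $\mathcal D_\sigma$ is within
$$2\Pr(\mathcal G^c)+2qe^{-d}+(q+1)^22^{-m}=O(2^{-m/2})$$
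of the ideal output law. This proves (b). The final assertion follows because an estimate of $\log Z_V$ within $m/4$ determines $\sigma$. ∎

## D Proof of Thm. 2: Unbounded polynomial degree

Fix a large even integer $p$, and let $n$ be the largest even integer with $Cpn\log p\le d$. Put $m=p(n-1)$. Asymptotics are as $d\to\infty$ with $p$ fixed. We prove a lower bound of $q=\lfloor n^{p/20}\rfloor$ calls at condition number $O(p\log p)$.

**Step 1. Build a manifold with a hidden symmetry**

Let $X=(S^{n-1})^p$ and $\Phi(\theta)=\theta_1\otimes\dots\otimes\theta_p$, with kernel $k(\theta,\theta')=\prod_i\langle\theta_i,\theta_i'\rangle$. Let $T_0$ be the quotient of $X$ by sign changes of an even number of factors.

Draw $J_1,\dots,J_p$ independently and uniformly among orthogonal matrices with square $-I$. Write $J\theta=(J_i\theta_i)_i$ and $\rho=\bigotimes_iJ_i$. Since $p$ is even, $\rho$ is a symmetric involution, and $J$ acts on $T_0$ as a free involution. Put $T_1=T_0/J$. Then
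$$\operatorname{vol}(T_0)=2\operatorname{vol}(T_1),\qquad\operatorname{vol}(T_1)\ge d^{-m/2},\qquad C_P(T_\sigma)\le\frac1{n-1}.$$

Set $\Phi_0=\Phi$ and $\Phi_1=(I+\rho)\Phi/\sqrt2$. These maps descend to $T_\sigma$ and have kernels
$$k_\sigma(\theta,\theta')=k(\theta,\theta')+\sigma k(\theta,J\theta').$$

We check admissibility. Along a unit-speed geodesic with factor speeds $s_i$, the kernel $k$ equals $\prod_i\cos(s_i(t-t'))$. This is the characteristic function of the Rademacher sum $\sum_i\pm s_i$. Hence $|\partial_u\Phi|=1$ and $|\partial_u^j\Phi|^2\le(2j-1)!!$. The extra term in $k_1$ vanishes to order $p$ at $t=t'$, so condition 1 holds for both maps.

For condition 2, it suffices to consider $k_\sigma(\theta,\theta')\ge0.9$. After changing the representative $\theta'$, we may assume that $k(\theta,\theta')\ge0.45$ and that all factor angles $\alpha_i$ are acute. Put $t^2=\sum\alpha_i^2\ge\operatorname{dist}(\theta,\theta')^2$. Then $k\le e^{-t^2/2}$, so $t^2\le1.6$. Also
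$$|k(\theta,J\theta')|\le\prod_i\sin\alpha_i\le(t^2/p)^{p/2}.$$
Thus $1-k_\sigma\ge t^2/3-t^2/p\ge t^2/4$.

Finally, $\partial_u^j\Phi(\theta)$ is a $p^C$-Lipschitz function of $(\theta,u)$. This gives condition 3 with $D=p^C$.

By Lem. B.1, $F=\Gamma\Phi_\sigma$ is $B$-regular and satisfies (4) with probability $1-o(1)$. Prop. 1, with $o$ the image of a fixed point of $X$, gives a potential $U$ with condition number $O(p\log p)$.

**Step 2. Round the potential**

Our simulator will find nearest points only approximately. We modify $U$ so that this suffices to answer exact queries.

Let $s=2^{-d}$. Take $d+1$ cubic grids of side $s$, shifted along the diagonal by multiples of $s/(d+1)$. In at least one grid, any given point is at distance at least $s/(2d+2)$ from all cube boundaries. Normalizing product bump functions therefore gives a smooth partition of unity $(\phi_a)$, indexed by cube centers. It has overlap at most $d+1$ and satisfies $\|\nabla^j\phi_a\|\le d^Cs^{-j}$ for $j\le2$.

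Let $U_a$ be the quadratic Taylor polynomial of $U$ at $a$, with each coefficient rounded down to $s^4(\mathbb Z+\omega)$. Every coefficient at every center has its own independent uniform shift $\omega\in[0,1]$. Set $\widetilde U=\sum_a\phi_aU_a$.

Since $\|\nabla^3U\|\le Cd$, the difference $\widetilde U-U$ and its first two derivatives are uniformly at most $d^C2^{-d}$. A bounded perturbation of this size changes the density, normalizing constant, and Poincaré constant by factors $1+O(d^C2^{-d})$. The rescaled $\widetilde U$ is our hard instance.

An exact evaluation of $\widetilde U$ requires at most $d+1$ of the polynomials $U_a$. Suppose the $2$-jet of $U$ at a new center is known to accuracy $e^{-cd^2}$. Its shifts are independent of all earlier answers, so rounding recovers $U_a$ exactly except with probability $e^{-c'd^2}$.

**Step 3. Show that linear measurements do not detect the symmetry**

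Write $F=\Gamma_\sigma\Phi$, where $\Gamma_0=\Gamma$ and $\Gamma_1=\Gamma(I+\rho)/\sqrt2$. A *measurement* returns $\Gamma_\sigma e$ for a chosen tensor $e$. Consider any procedure making $Q=\lfloor n^{p/10}\rfloor$ adaptive measurements. By Gram–Schmidt, we may take $e_1,\dots,e_Q$ orthonormal.

Let $Y\in\mathbb R^{Q\times d}$ contain the answers multiplied by $\sqrt d$, and put $\Delta_{st}=\langle e_s,\rho e_t\rangle$. Under $\sigma=0$, the matrix $Y$ is standard Gaussian and the transcript is independent of $J$.

By orthogonal invariance, the second-moment operator of $J_i$ is $2/(n-1)$ times the projection onto antisymmetric matrices. Tensorizing gives
$$\mathbb E\|\Delta\|_{\rm HS}^2\le Q^2\big(2/(n-1)\big)^p.$$
Hence, with $\tau=n^{-p/4}$, the event
$$\|\Delta\|\le\tau,\qquad\|Y\|_{\rm HS}^2\le2Qd\tag{7}$$
has probability $1-o(1)$ under $\sigma=0$.

Given $J$ and the procedure's coins, multiply the successive Gaussian conditional densities of the answers. On (7), the log likelihood ratio of $\sigma=1$ to $\sigma=0$ is
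$$-\tfrac d2\log\det(I+\Delta)-\tfrac12\operatorname{tr}\big(Y^\top((I+\Delta)^{-1}-I)Y\big)=O(\tau Qd)=o(1).$$
The joint laws of $J$, the coins, and the transcript under the two hypotheses are therefore within total variation $o(1)$. In particular, (7) has probability $1-o(1)$ under both.

**Step 4. Simulate the oracle by measurements**

A $j$-jet of $F$ at a point of $X$ costs at most $(m+1)^j$ measurements. The simulator can thus obtain $o$ and generate the samples of Prop. 1(c).

To approximate the $2$-jet of $U$ at $y$, let $P$ project onto the span of the tensors measured so far. Define
$$H(\theta)=\langle y,F(\theta)\rangle,\qquad h(\theta)=\langle y,\Gamma_\sigma P\Phi(\theta)\rangle.$$
The function $h$ is known to the simulator, which proceeds as follows.

1. If $|y|>2$ or $\max h<0.4$, use the outer quadratic. Otherwise, let $\theta'$ maximize $h$, and measure the $1$-jet of $F$ at $\theta'$.
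2. Let $\theta_i''$ be the unit vector in the direction of $\theta_i'+\nabla_iH(\theta')/H(\theta')$, where $\nabla_i$ is the spherical gradient in factor $i$.
3. From $\theta''$, run $d^2$ steps of Riemannian gradient descent on $\varphi_y$ with a small constant step size. Call the result $\hat\theta$.
4. If $|y-F(\hat\theta)|>7\delta$, use the outer quadratic. Otherwise, project $y$ onto the affine normal space at $F(\hat\theta)$ to obtain $\hat y$. Measure the $4$-jet of $F$ at $\hat\theta$, and return the $2$-jet of $U$ at $\hat y$.

Each oracle call costs at most $d^6$ measurements. For large $p$, the whole simulation therefore uses at most $Q$ measurements.

We first establish two properties that hold at every invocation with probability $1-o(1)$. Given $J$ and the past, the function $H$ is a Gaussian process. Under $\sigma=0$, its mean is $h$. Under $\sigma=1$, its mean is $\alpha^\top(I+\Delta)^{-1}\gamma(\theta)$, where $\Delta$ is restricted to the past measurements and
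$$\alpha_s=\langle y,\Gamma_1e_s\rangle,\qquad\gamma_s(\theta)=\langle e_s,\Phi(\theta)+\Phi(J\theta)\rangle.$$
On (7), this mean equals $h(\theta)+h(J\theta)+O(\tau\sqrt Q)$.

For $|y|\le2$, the conditional covariance of $H$ is dominated by $4k_\sigma/d$. Dudley's bound and Gaussian concentration show that the centered process is uniformly at most $0.05$, except with probability $e^{-cd}$. A union bound over the polynomially many invocations gives the first property:
$$\sup_\theta|H(\theta)-h(\theta)-\sigma h(J\theta)|\le0.1.\tag{8}$$

The second property is
$$H(\theta')\ge h(\theta')-0.1.\tag{9}$$
Under $\sigma=0$, it follows from (8). Whether (9) holds can be read from the transcript, so Step 3 transfers it to $\sigma=1$.

Now assume (4), (8), (9), and regularity. Suppose $r(y)\le7\delta$, and let $\theta^*\in X$ represent the nearest point. By (4),
$$\sup|H-k_\sigma(\cdot,\theta^*)|\le C(\delta+\eta).$$
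Both functions have bounded second derivatives along geodesics. Taylor's theorem then shows that their gradients differ by at most $C\sqrt{\delta+\eta}$.

In particular, $H(\theta^*)\ge0.9$. By (8), $\max h\ge0.4$, and by (9), $H(\theta')\ge0.3$. If $\sigma=1$, replace $\theta^*$ by $J\theta^*$ if necessary. In either case we may assume $k(\theta',\theta^*)\ge0.14$. After an even sign change, all the numbers $a_i=\langle\theta_i',\theta_i^*\rangle$ are positive.

The numbers $b_i=\langle\theta_i',J_i\theta_i^*\rangle$ satisfy $a_i^2+b_i^2\le1$, so $|b_i|\le1/(2a_i)$. Hence $k(\cdot,J\theta^*)$ and its gradient at $\theta'$ are $O(\sqrt p\,2^{-p})$. Moreover,
$$\theta_i'+\nabla_i\log k(\theta',\theta^*)=\theta_i^*/a_i.$$
Radial projection from a tangent plane to the sphere is $1$-Lipschitz, so
$$\operatorname{dist}(\theta'',\theta^*)\le C\big(\sqrt{\delta+\eta}+\sqrt p\,2^{-p}\big).$$

For small $\delta,\eta$ and large $p$, this is a small fraction of $\delta_0$. The bounds (1) hold within distance $\delta_0$ of $\theta^*$. There, both $\varphi_y-\min\varphi_y$ and $|\nabla\varphi_y|^2$ are comparable to the squared distance from $\theta^*$. Gradient descent therefore stays in that ball and converges linearly.

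It follows that $\operatorname{dist}(\hat\theta,\theta^*)$ and $|\hat y-y|$ are at most $e^{-cd^2}$. If item 4 uses the local formula, then $\theta(\hat y)=\hat\theta$ by App. A, Step 1. The bound on $\nabla^3U$ makes the answer accurate to $e^{-c'd^2}$. If item 4 uses the outer quadratic, then $r(y)>6\delta$ and the answer is exact.

When $r(y)>7\delta$, the simulator always uses the outer quadratic, which is again exact.

**Step 5. Conclude**

By Steps 2 and 4, an algorithm making $q$ calls to the rescaled $\widetilde U$ can be simulated with $Q$ measurements, up to total variation $o(1)$. By Step 3, its output laws under $\sigma=0$ and $\sigma=1$ differ by $o(1)$.

The two values of $\log Z$ differ by $\log2+o(1)>1/2$. Hence an estimate within $1/4$ succeeds with probability at most $1/2+o(1)$ on some instance. Taking $p$ to be an even integer of order $c\kappa/\log\kappa$ gives $q\ge d^{p/40}$ for large $d$, which proves the theorem. ∎

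## E Proofs of the Corollaries

### E.1 Proof of Cor. 1: Doubly exponential dependence on $\kappa$

Apply Thm. 1 in dimension $d'=\lfloor e^{\kappa/C}\rfloor\le d$, and append $d-d'$ independent standard Gaussian coordinates. The Poincaré inequality tensorizes, so the resulting potential lies in $\mathcal V(d,\kappa)$. Its normalizing constant changes by a known factor, and each call to it can be simulated by one call to the original potential. ∎

### E.2 Proof of Cor. 2: Mode weights

Draw $(V_1,V_2)$ from $\mathcal D_1\times\mathcal D_0$ or from $\mathcal D_0\times\mathcal D_1$. Changing one component at a time, Thm. 1(b) shows that the output laws differ by at most $2^{1-m/4}$.

By Thm. 1(a) and Markov's inequality, the mixture gives $\{\langle a,x\rangle>0\}$ probability at least $0.98$ in the first case and at most $0.02$ in the second. No algorithm is within $0.4$ of the target in both cases. ∎

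### E.3 Proof of Cor. 3: Tractable densities

Draw a fresh $X\sim\pi_V$, and test whether $\nu(X)>e^{-V(X)}/(2^{m/2}Z_0)$. Under $\mathcal D_1$, acceptance implies $\nu(X)/\pi_V(X)>2^{m/2}$. By Markov's inequality, this has probability at most $2^{-m/2}$.

Under $\mathcal D_0$, the test therefore accepts with probability at most $2^{-m/2}+2^{-m/4}$. When it rejects, $\nu(X)/\pi_V(X)\le2^{1-m/2}$. Averaging over $\mathcal D_0$,
$$1-\mathbb E\,\mathrm{TV}(\nu,\pi_V)=\mathbb E\min\{1,\nu(X)/\pi_V(X)\}\le3\cdot2^{-m/2}+2^{-m/4}\le2^{1-m/4}.\qquad∎$$

### E.4 Proof of Cor. 4: Diffusion scores

Let $\mathsf H$ denote differential entropy, let $I_t=\mathbb E_{\pi_t}|\nabla\log\pi_t|^2$, and put $S=\kappa d$. De Bruijn's identity gives
$$\log Z_V=\mathsf H(\pi_S)-\frac12\int_0^SI_t\,dt-\mathbb E_{\pi_V}V.$$
The first term is within $1/2$ of $\frac d2\log(2\pi eS)$, by the Gaussian maximum-entropy bound. Since $I_0=\mathbb E\Delta V\le d$, we have $\operatorname{Var}V\le\kappa d$. Thus polynomially many calls estimate the last term within $1$.

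The function $I_t$ is nonincreasing, so a Riemann sum with spacing $1/d$ approximates the integral within $2$. The score equals $-t^{-1/2}\,\mathbb E[\xi\mid X+\sqrt t\,\xi]$ for a standard Gaussian $\xi$. Its fourth moment is therefore at most $3d^4$ for $t\ge1/d$.

Project $s_t$ onto the ball of radius $d^5$. The result is within $2d^{-2}$ of the true score in $L^2$, so its second moment is $I_t+O(d^{-3/2})$. Since it is bounded, polynomially many runs estimate all the required second moments within $d^{-3/2}$, with probability $0.9$.

Hence $(q+1)d^{O(1)}$ calls estimate $\log Z_V$ within a constant, with probability at least $2/3$. Thm. 1 forces $q\ge\exp(cd/\log d)$. ∎
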